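# The Price of Sparsifying Images and Blurring Operators in the Same Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast deblurring methods use one orthonormal basis in which both the image and the spatially varying blur are sparse. Their guarantees assume a regular kernel. We determine what remains true for arbitrary blurs, that is, nonnegative matrices on $N$ pixels with row and column sums at most one.

Let $m$ be the number of basis vectors needed to approximate the indicator of any dyadic cube with relative error $1/4$. For $N^{-1/2}\le\epsilon\le 1/64$, we show that in every orthonormal basis some blur needs at least a constant times
$$\frac{N}{\epsilon^2}\left(1+\frac{\log (N\epsilon^2)}{\log 2m}\right)$$
nonzero coefficients to reach spectral error $\epsilon$. This remains true if the basis is selected, knowing the blur, from a prescribed library of $2^N$ bases. The bound is attained, up to a constant, for every $m$ above a threshold depending only on the dimension. In particular, compactly supported wavelets approximate every blur with $\mathcal O(N\epsilon^{-2}\log N)$ coefficients, and no fixed basis with bounded $m$ improves on wavelets by more than a constant factor.

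These approximations change the values of the retained coefficients. We also prove quasi-linear bounds, in weaker norms adapted to images, for two existing rules that only discard coefficients.

## 1 Introduction

A spatially varying blur on an image with $N$ pixels is an $N\times N$ matrix $H$, usually too large to be stored. Escande and Weiss [11] proposed replacing it by $\Psi S\Psi^*$, where $\Psi$ is an orthogonal wavelet transform and $S$ is sparse. In dimension $d$, for compactly supported kernels with $M$ bounded derivatives, they showed that $\mathcal O(N\epsilon^{-d/M})$ coefficients give spectral error $\epsilon$.

The appeal of the method is that one basis serves both the image and the operator. This underlies the sparsity patterns of [11], and it later allowed whole deblurring algorithms to run in the wavelet domain [12, 13]. Many blurs are not regular, however: camera shake, occlusions and scattering are examples. Remark 2 of [11] anticipates that the method should still work when its hypotheses fail.

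This paper addresses two questions. How far can the regularity hypothesis be weakened? Once it is dropped, can another basis that sparsifies images do better than wavelets?

### Existing approaches

**Wavelet compression of regular operators.** Beylkin, Coifman and Rokhlin [3] obtain sparse matrices by combining vanishing moments with the smoothness of the kernel, and [11] applies this mechanism to blurs. The closest result that allows some roughness is [13]. It gives $\mathcal O(N\log^2N\,\epsilon^{-d/\alpha})$ coefficients for product-convolution operators with bounded multipliers, provided the filters have smoothness $\alpha$.

**Patterns adapted to images.** Wei, Bouman and Allebach [17] threshold the wavelet matrix after weighting its columns. Algorithm 1 of [11] greedily minimizes the largest weighted column error. Both rules work well in experiments.

**Entrywise sparsification.** A matrix can be sparsified by sampling and rescaling its entries [1, 5], or deterministically [18] through the theorem of Batson, Spielman and Srivastava [2]. That theorem gives $\mathcal O(N\epsilon^{-2})$ entries for any blur in the pixel basis (Lemma 10 below). Counting arguments give corresponding lower bounds for graphs [6]. Images are not sparse in the pixel basis, and we know of no earlier lower bound that takes their sparsity into account.

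### 1.1 Contributions of the paper

The first contribution is a lower bound for all orthonormal bases, fixed in advance or selected from a library of size $2^N$ (Theorem 2). At a fixed small accuracy, a basis that represents every blur with $\mathcal O(N)$ coefficients must spend a power of $N$ coefficients on the indicator of some cube.

The second is a matching construction, which gives the trade-off between image sparsity and operator sparsity up to constants (Theorems 3 and 4). Wavelets lie at one end of this trade-off. For planar images, the bound $\mathcal O(N\epsilon^{-2})$ proved in [11] for $M=1$ survives with no regularity at all, at the cost of one logarithm that cannot be removed.

The third concerns rules that only discard coefficients (Theorem 6 and Proposition 7). The greedy algorithm of [11] with unit weights has the optimal worst-case order in its own norm. In the plane, weighted thresholding is within a factor $\log(2/\epsilon)$ of that order for images of bounded variation. Plain thresholding can be polynomially worse.

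### 1.2 Outline of the paper

Section 2 fixes the notation. Section 3 describes the operators and the bases. Section 4 states the trade-off, and Section 5 treats sparsity patterns. The longer proofs are in the appendices.

## 2 Notation

Images are real functions on the periodic grid $\Omega=\{0,\dots,2^J-1\}^d$, with $J\ge1$ and $N=2^{dJ}$ pixels. A dyadic cube is a product of intervals $\{k2^t,\dots,(k+1)2^t-1\}$ of the same length. For such a cube we set $u_Q=|Q|^{-1/2}\mathbf 1_Q$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $|B|$ for the entrywise absolute value, and $\operatorname{nnz}(B)$ for the number of nonzero entries. A vector is $m$-sparse if it has at most $m$ nonzero entries. Logarithms are in base 2, and $\log_+=\max(\log,0)$.

An orthonormal basis $(\psi_\lambda)$ is identified with the orthogonal matrix $\Psi$ having these columns. The matrix of $H$ in this basis is $\Theta=\Psi^*H\Psi$. Its entries are $\theta_{\lambda\mu}=\langle H\psi_\mu,\psi_\lambda\rangle$ and its columns are $\theta_\mu$.

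We call $\Psi$ a *wavelet basis* if its indices split into levels $\Lambda_0,\dots,\Lambda_J$, numbered from fine to coarse, with the following properties for some constant $C_1$.

- **(W1)** The level $\Lambda_J$ consists of the constant vector. For $t<J$, the level $\Lambda_t$ has $(1-2^{-d})N2^{-dt}$ vectors, each with zero sum.
- **(W2)** For $\lambda\in\Lambda_t$, the vector $\psi_\lambda$ is supported in a periodic cube $I_\lambda$ of side at most $C_12^t$. A dyadic cube of side $2^t$ meets at most $C_1$ of these cubes.
- **(W3)** For $\lambda\in\Lambda_t$, we have $\|\psi_\lambda\|_\infty\le C_12^{-dt/2}$.

The separable Haar and periodized Daubechies bases have these properties, with $C_1$ independent of $N$ [10]. The constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, and on $C_1$ when a wavelet basis is involved.

We use two norms on images. The first is $\|u\|_X=\|\Psi^*u\|_1$, as in [11]. The second, for $d=2$, is
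$$\|u\|_{BV}=\sum_{x\sim y}|u(x)-u(y)|+N^{-1/2}\|u\|_1,$$
where the sum runs over unordered pairs of adjacent pixels. The associated operator norms are $\|\cdot\|_{X\to2}$ and $\|\cdot\|_{BV\to2}$. Note that $\|H-\Psi S\Psi^*\|_{X\to2}$ is the largest Euclidean norm of a column of $\Theta-S$.

## 3 Blurring operators and sparsifying bases

### 3.1 Blurs without regularity

**Definition 1 (Blurs).** The class $\mathcal B$ consists of the nonnegative $N\times N$ matrices whose row and column sums are at most $1$. For $0<\kappa\le1$, the subclass $\mathcal B_\kappa$ consists of those with $H(x,y)=0$ whenever $\|x-y\|_\infty>\kappa2^J$.

Such an operator creates no light and does not increase the maximal intensity. Its point spread functions may have any shape and may change from one pixel to the next. Schur's test gives $\|H\|\le1$.

The quantity to be estimated is
$$K(\Psi,\epsilon)=\max_{H\in\mathcal B}\ \min\{\operatorname{nnz}(S):\ \|H-\Psi S\Psi^*\|\le\epsilon\}.$$
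Both the positions and the values of the entries of $S$ may depend on $H$.

### 3.2 Two properties of a basis

**Definition 2 (Sparsity index).** The index $m(\Psi)$ is the least $m$ such that, for every dyadic cube $Q$, the vector $u_Q$ is within distance $1/4$ of the span of some $m$ vectors of $\Psi$.

A bounded index is a mild requirement, since it involves only the simplest images at a fixed accuracy. For instance, let $d=2$ and suppose that every $u$ has a $k$-term approximation with error at most $Ck^{-1/2}\|u\|_{BV}$, as it does in the Haar basis [8]. Since $\|u_Q\|_{BV}\le5$, we get $m(\Psi)\le\lceil400C^2\rceil$. The pixel basis has index of order $N$.

**Definition 3 (Multilevel bases).** Let $b\ge2$ and $C_0\ge1$. An orthonormal basis is $(b,C_0)$-multilevel if its columns split into submatrices $\Psi_0,\Psi_1,\dots$ such that $\Psi_t$ has at most $Nb^{-t}$ columns and $\big\||\Psi_t|\big\|\le C_0$.

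**Lemma 1.** *A wavelet basis is $(2^d,\sqrt{C_1})$-multilevel and satisfies $m(\Psi)\lesssim1$. The Haar basis satisfies $m(\Psi)\le2^{d+2}$.*

*Proof.* See Appendix A. ∎

## 4 Representation of blurs in an orthonormal basis

### 4.1 A lower bound for all bases

**Theorem 2.** *Let $N^{-1/2}\le\epsilon\le1/64$, and let $\mathcal L$ be a family of at most $2^N$ orthonormal bases. There is a blur $H\in\mathcal B$ with the following property. If $\Psi\in\mathcal L$, $m=m(\Psi)$, and $S$ satisfies*
$$\|(\Psi^*H\Psi-S)z\|\le\epsilon\|z\|\quad\text{for all $m$-sparse }z,\tag{1}$$
*then*
$$\operatorname{nnz}(S)\gtrsim\frac N{\epsilon^2}\left(1+\frac{\log(N\epsilon^2)}{\log2m}\right).\tag{2}$$
*If $\kappa^{2d}N\epsilon^2\ge4^d$, the blur can be taken in $\mathcal B_\kappa$.*

*Proof.* See Appendix B. ∎

Condition (1) is weaker than a spectral error bound, so (2) bounds $K(\Psi,\epsilon)$ from below. A filter pair generates at most $2^N$ isotropic wavelet packet bases. The theorem therefore also covers best-basis selection [9].

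The idea is as follows. Take a random blur that sends each pixel to $s\asymp\epsilon^{-2}$ places. A cube of $q$ pixels is scattered over about $sq$ places, and only $m$ columns of $S$ are available to reproduce them. Much shorter columns cannot do so, and much longer ones are too expensive to serve all the cubes. Each range of $\log 2m$ scales thus needs about $sN$ coefficients of its own.

### 4.2 Matching upper bounds

**Theorem 3.** *If $\Psi$ is $(b,C_0)$-multilevel and $0<\epsilon\le1$, then*
$$K(\Psi,\epsilon)\lesssim C_0^4\,\frac N{\epsilon^2}\left(1+\frac{\log_+(N\epsilon^2)}{\log b}\right).$$

**Theorem 4 (Trade-off).** *For $N^{-1/2}\le\epsilon\le1/64$ and $m\ge4^{d+1}$,*
$$\min_{\Psi:\ m(\Psi)\le m}K(\Psi,\epsilon)\asymp\frac N{\epsilon^2}\left(1+\frac{\log(N\epsilon^2)}{\log2m}\right).$$
*This order is attained by an explicit basis that does not depend on $\epsilon$. In that basis, every $k$-term Haar expansion has at most $mk$ terms.*

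*Proof of Theorems 3 and 4.* See Appendix C. ∎

**Corollary 5 (Wavelets).** *Let $\Psi$ be a wavelet basis and let $N^{-1/2}\le\epsilon\le\epsilon_1$, where $\epsilon_1>0$ depends only on $d$ and $C_1$. The worst-case number of coefficients needed to approximate a blur in $\mathcal B$ within $\epsilon$ has order*
$$N\epsilon^{-2}\log(2N\epsilon^2),$$
*both in the spectral norm and in the $X\to2$ norm. For the planar Haar basis, the same holds in the $BV\to2$ norm.*

*Proof.* The upper bounds follow from Lemma 1 and Theorem 3, since $\|u\|\le\|u\|_X$ and, by the discrete Sobolev inequality, $\|u\|\lesssim\|u\|_{BV}$.

If $z$ is $m$-sparse, then $\|\Psi z\|_X\le\sqrt m\|z\|$. Haar vectors have bounded $BV$ norm, so in that basis we also have $\|\Psi z\|_{BV}\lesssim\sqrt m\|z\|$. An error $\epsilon$ in any of the three norms therefore implies (1) with a constant multiple of $\epsilon$, and Theorem 2 applies. ∎

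At a fixed small accuracy and for large $N$, these results give the following picture.

- Wavelets represent every blur with $\mathcal O(N\log N)$ coefficients, and no fixed basis of bounded index has a better order.
- Allowing the index to be a power of $\log N$ saves exactly a factor of order $\log\log N$.
- A linear number of coefficients is achievable if and only if the index is allowed to grow like a power of $N$.

**Remark 1.** The upper bounds of this paper hold, with the same proofs, for signed matrices such that $|H|\in\mathcal B$. The blur of Theorem 2 is irregular, so that theorem says nothing about the smooth classes of [11]. It also counts the entries of one matrix and does not bound the cost of algorithms that switch between bases.

## 5 Guarantees for sparsity patterns

Theorem 3 modifies the entries that it retains. The rules used in practice only set entries of $\Theta$ to zero. We consider three of them.

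- *Plain thresholding* keeps the $K$ entries of largest modulus.
- *The greedy algorithm* [11, Algorithm 1], with unit weights, repeatedly finds the column of $\Theta-S$ with the largest norm and copies its entry of largest modulus into $S$.
- *Weighted thresholding* [17] keeps $\theta_{\lambda\mu}$, for $\mu\in\Lambda_t$, when $2^t|\theta_{\lambda\mu}|>\eta^2$. We denote the result by $S_\eta$.

The weights in the last rule are those suggested by the image statistics in [11, Section 5.1.2].

**Theorem 6.** *Let $\Psi$ be a wavelet basis, $H\in\mathcal B$, and $\epsilon,\eta\in(0,1]$.*

*i) The greedy algorithm reaches $\|H-\Psi S\Psi^*\|_{X\to2}\le\epsilon$ with $\operatorname{nnz}(S)\lesssim N\epsilon^{-2}(1+\log_+(N\epsilon^2))$.*

*ii) If $d=2$, then*
$$\operatorname{nnz}(S_\eta)\lesssim N\eta^{-2}\big(1+\log_+(N\eta^2)\big),\qquad\|H-\Psi S_\eta\Psi^*\|_{BV\to2}\lesssim\eta\sqrt{\log(2/\eta)}.$$

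*Proof.* See Appendix D. ∎

In the range of Corollary 5, part i) has the optimal order. In part ii), taking $\eta$ to be a small multiple of $\epsilon/\sqrt{\log(2/\epsilon)}$ gives error $\epsilon$, with an extra factor $\log(2/\epsilon)$ in the count. This part needs its own argument, because planar bounded variation controls only the weak $\ell^1$ norm of the wavelet coefficients [8].

The next examples show that the change of norm and the choice of rule both matter. They also show that the logarithm already occurs for pure attenuation.

**Proposition 7.**

*i) For every orthonormal basis there is $H\in\mathcal B$ such that any $S$ obtained by zeroing entries of $\Theta$, with $\|\Theta-S\|\le1/4$, has $\operatorname{nnz}(S)\ge N^2/48^2$.*

*ii) Let $n=N/2^d\ge4$. In the Haar basis, there is $H\in\mathcal B$ for which plain thresholding with any $K\le n^{3/2}/2$ makes an error at least $1/2$ on the constant image of unit norm. This image has $X$ norm $1$, and $BV$ norm $1$ when $d=2$.*

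*iii) In every wavelet basis, some diagonal matrix with entries in $\{0,1\}$ needs $\gtrsim N\log N$ coefficients to reach $X\to2$ error $1/4$.*

*Proof.* See Appendix E. ∎

## 6 Conclusion

### 6.1 Brief summary

At a fixed accuracy, wavelet compression of blurs with a quasi-linear number of coefficients requires no regularity of the kernel. Compared with the pixel basis, it costs one logarithmic factor in the worst case. Every fixed orthonormal basis of bounded sparsity index pays this factor, and Theorem 4 gives the rate at which it can be traded against the sparsity of images.

### 6.2 Outlook

Theorem 2 does not cover redundant frames, or bases built from the blur with no restriction to a library. It would be interesting to know whether such an adapted basis can have bounded index and avoid the logarithm. We also do not know whether the factor $\sqrt{\log(2/\eta)}$ in Theorem 6 can be removed by another rule that only discards entries. Finally, the constants in the proofs are far from optimal, so the results describe orders of growth and do not predict timings.

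## Appendix A. Proof of Lemma 1

By (W2) and the Cauchy–Schwarz inequality,
$$\Big(\sum_{\lambda\in\Lambda_t}c_\lambda|\psi_\lambda(x)|\Big)^2\le C_1\sum_{\lambda\in\Lambda_t}c_\lambda^2\psi_\lambda(x)^2.$$
Summing over $x$ gives $\big\||\Psi_t|\big\|\le\sqrt{C_1}$. With (W1), this proves the first claim.

Let $Q$ have side $2^\tau$. At a level $t\ge\tau$, the vector $u_Q$ has at most $C_1$ nonzero coefficients, each $\lesssim2^{-d(t-\tau)/2}$. At a level $t<\tau$, a coefficient vanishes unless $I_\lambda$ meets both $Q$ and its complement. There are $\lesssim2^{(d-1)(\tau-t)}$ such coefficients, each $\lesssim2^{-d(\tau-t)/2}$.

Level $t$ thus carries energy $\lesssim2^{-|t-\tau|}$. Keeping the levels within a large constant of $\tau$ gives error at most $1/4$ with a bounded number of terms.

For the Haar basis, let $Q'$ be the ancestor four generations above $Q$. The projection of $u_Q$ on $u_{Q'}$ has norm $2^{-2d}\le1/4$, and the remainder is a combination of $4(2^d-1)$ wavelets. If there is no such ancestor, $u_Q$ is a combination of at most that many wavelets and the constant vector. ∎

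## Appendix B. Proof of Theorem 2

We use the following result of Marcus, Spielman and Srivastava [14, Theorem 5.3].

> *If a simple bipartite graph has all degrees at most $\Delta$, where $\Delta\ge2$, its edges can be given signs so that the signed biadjacency matrix has norm at most $2\sqrt{\Delta-1}$.*

Our encoding of signs by pairs of pixels is a variant of the 2-lifts of [4]. The final sum over scales is in the spirit of the lower bounds for superconcentrators [15, 16].

Set
$$\delta=\tfrac1{64},\qquad\beta=\delta^2/16,\qquad\gamma=\beta/8,\qquad c_1=\gamma/4,$$
and let $R_0$ be a sufficiently large absolute constant. Until Section B.5 we assume $N\epsilon^2\ge R_0$. Put
$$s=\lfloor(64\epsilon)^{-2}\rfloor\ge1,\qquad R=N/s\ge N\epsilon^2,\qquad\Gamma=\{2^{dt}:\ t\in\mathbb Z_{\ge0},\ 2^{dt}\le R^{1/4}\},$$
and $q_*=\max\Gamma$.

Partition $\Omega$ into dyadic *cells* of $w$ pixels. For the class $\mathcal B$ take $w=N$. For $\mathcal B_\kappa$ take the largest cells of side at most $\kappa2^J$, so that $w^2\ge4^{-d}\kappa^{2d}N^2\ge Ns$. In both cases $w\ge sR^{1/2}$, and hence
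$$sq/w\le R^{-1/4}\qquad(q\in\Gamma).\tag{3}$$

### B.1 A random graph

Group the pixels of each cell into disjoint pairs $p=\{p^+,p^-\}$, and let $\mathcal P$ be the set of pairs. Let $\pi_1,\dots,\pi_s$ be independent and uniform among the permutations of $\Omega$ that preserve every cell. For each $i$ and each pixel $y$, draw an edge $(i,y)$ from $y$ to the pair containing $\pi_i(y)$. There are $sN$ edges. Pixels have degree $s$ and pairs have degree $2s$.

Call an edge *bad* if another edge starts in the same dyadic cube of $q_*$ pixels and ends at the same pair, and *good* otherwise. Two given edges have the same end with probability at most $2/w$. By (3), an edge is bad with probability at most $2R^{-1/4}$. By Markov's inequality, with probability at least $3/4$,
$$\text{at least }\tfrac{15}{16}sN\text{ edges are good.}\tag{4}$$

The good edges form a simple bipartite graph. Given any signs on them, let $A\in\mathbb R^{\mathcal P\times\Omega}$ be the signed biadjacency matrix divided by $\sqrt s$.

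For $q\in\Gamma$, let $\mathcal Q_q$ be the set of the $n=N/q$ dyadic cubes with $q$ pixels. Define
$$a_Q=Au_Q,\qquad a=(a_Q)_{Q\in\mathcal Q_q}\in E_q:=(\mathbb R^{\mathcal P})^{\mathcal Q_q},$$
where $E_q$ carries the Euclidean inner product.

Good edges leaving $Q$ have distinct ends. So $a_Q$ has one entry $\pm(sq)^{-1/2}$ for each of them, and its other entries vanish. In particular, $|a|$ does not depend on the signs, $\|a_Q\|\le1$, and $\|a_Q\|_1\le\sqrt{sq}$. Under (4),
$$\sum_{Q\in\mathcal Q_q}\|a_Q\|^2\ge\tfrac{15}{16}n.\tag{5}$$

### B.2 The scattered cubes are incompressible

**Lemma 8.** *For $q\in\Gamma$ and a fixed $f\in E_q$ with $\|f\|^2=n$,*
$$\mathbb P\big(\langle|f|,|a|\rangle>\delta n/2\big)\le R^{-\gamma sN}.$$

*Proof.* Let $T_Q=\{p:\ |f_Q(p)|>\frac\delta4(sq)^{-1/2}\}$. Then $\sum_Q|T_Q|\le sN/\beta$. Say that an edge starting in $Q$ *hits* if it ends in $T_Q$, and let $Z$ be the total number of hits.

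The entries outside the sets $T_Q$ contribute at most $\delta n/4$ to $\langle|f|,|a|\rangle$. By Cauchy–Schwarz, the others contribute at most $\sqrt{nZ/(sq)}$. The event in the statement thus implies $Z\ge k$, where $k=\lceil\beta sN\rceil$.

The restrictions of the permutations to the cells are independent, and $w(w-1)\cdots(w-l+1)\ge(w/3)^l$ for $l\le w$. Hence $k$ prescribed distinct edges all hit with probability at most the product of their values $6|T_Q|/w$. Each cube has $sq$ outgoing edges. Summing over sets of $k$ edges, and using $k!\ge(k/3)^k$ and (3), we get
$$\mathbb P(Z\ge k)\le\frac1{k!}\Big(\frac{6sq}w\sum_Q|T_Q|\Big)^k\le\big(18\beta^{-2}R^{-1/4}\big)^k\le R^{-k/8}\le R^{-\gamma sN}.\qquad∎$$

For $\Psi\in\mathcal L$ and $m=m(\Psi)$, let $z_Q$ be obtained from $\Psi^*u_Q$ by keeping $m$ entries of largest modulus. These vectors are deterministic, and
$$\|z_Q\|\le1,\qquad\|\Psi z_Q-u_Q\|\le1/4.\tag{6}$$

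Define $D:\mathbb R^\Omega\to\mathbb R^{\mathcal P}$ by $(Dv)(p)=v(p^+)-v(p^-)$, so that $\|D\|=\sqrt2$. Let $\mathcal G(\Psi,q)\subset E_q$ consist of the vectors
$$g_{\lambda,\mu}=\big(z_Q(\mu)\,D\psi_\lambda\big)_{Q\in\mathcal Q_q},\qquad g'_{\lambda,Q'}=\big(\mathbf 1_{Q=Q'}\,D\psi_\lambda\big)_{Q\in\mathcal Q_q}.$$
This deterministic set has at most $2N^2$ elements.

**Lemma 9.** *With probability at least $3/4$, the following holds for all $\Psi\in\mathcal L$, all $q\in\Gamma$ and all choices of signs. Every linear combination $f$ of at most $c_1sN$ elements of $\mathcal G(\Psi,q)$ satisfies*
$$|\langle f,a\rangle|\le\delta\sqrt n\,\|f\|.\tag{7}$$

*Proof.* Fix $\Psi$ and $q$. There are at most $(6R/c_1)^{c_1sN}$ subsets of $\mathcal G(\Psi,q)$ of size at most $c_1sN$. The unit sphere of the span of each subset has a $1/2$-net with at most $5^{c_1sN}$ points. The total number of net points is at most
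$$(30R/c_1)^{c_1sN}\le R^{2c_1sN}=R^{\gamma sN/2}.$$

By Lemma 8, outside an event of probability $R^{-\gamma sN/2}$, every net point satisfies $\langle|f|,|a|\rangle\le\delta\sqrt n/2$. The norm of a linear form on a subspace is at most twice its largest modulus on such a net. This gives (7) for all signs.

There are at most $4^N$ pairs $(\Psi,q)$. If $R_0^{\gamma/2}\ge16$, the total failure probability is at most $4^{-N}$. ∎

### B.3 The blur

Fix permutations for which (4) and the conclusion of Lemma 9 both hold. Then choose the signs by the theorem of [14], with $\Delta=2s$, so that $\|A\|\le2\sqrt2$.

For each good edge from $y$ to $p$ with sign $\sigma$, set $H(p^\sigma,y)=1/(2s)$. Set all other entries to zero. The degree bounds give $H\in\mathcal B$. Since $H$ only connects pixels of the same cell, it belongs to $\mathcal B_\kappa$ when required. By construction,
$$A=2\sqrt s\,DH.$$

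Let $\Psi\in\mathcal L$, let $S$ satisfy (1), and put $F=2\sqrt s\,D\Psi S$. For every $m$-sparse $z$,
$$\|Fz-A\Psi z\|\le2\sqrt{2s}\,\epsilon\|z\|\le\tfrac1{16}\|z\|,\qquad\text{hence}\qquad\|Fz\|\le3\|z\|.\tag{8}$$
With (6), this gives $\|Fz_Q-a_Q\|\le\frac1{16}+\frac{2\sqrt2}4\le\frac{13}{16}$. By (5), for every $q\in\Gamma$,
$$\sum_{Q\in\mathcal Q_q}\langle Fz_Q,a_Q\rangle\ge\Big(\frac{15}{16}-\frac{13}{16}\Big)n=\frac n8.\tag{9}$$

### B.4 The cost of each scale

Let $k_\mu$ be the number of nonzero entries in column $\mu$ of $S$. Fix $q\in\Gamma$. Call $\mu$ *light* if $k_\mu\le c_1sq/(2m)$, *heavy* if $k_\mu>sq$, and *medium* otherwise. We claim that
$$\#\{\mu\text{ heavy}\}>\delta^2n\qquad\text{or}\qquad\sum_{\mu\text{ medium}}k_\mu>c_1sN/2.\tag{10}$$

Suppose that both fail. Write $z_Q=z_Q'+z_Q''$, where $z_Q''$ is the restriction of $z_Q$ to the heavy indices. Both parts are $m$-sparse.

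The vectors $u_Q$, $Q\in\mathcal Q_q$, are orthonormal. Bessel's inequality gives
$$\sum_Q\|z_Q''\|^2\le\sum_{\mu\text{ heavy}}\sum_Q\langle\psi_\mu,u_Q\rangle^2\le\delta^2n.$$
By (8) and Cauchy–Schwarz, $\sum_Q\langle Fz_Q'',a_Q\rangle\le3\delta n$.

Now let $f=(Fz_Q')_Q$. By (8), $\|f\|\le3\sqrt n$. The medium columns contribute
$$2\sqrt s\sum_{\mu\text{ medium}}\sum_\lambda S_{\lambda\mu}\,g_{\lambda,\mu}$$
to $f$, a combination of at most $c_1sN/2$ elements of $\mathcal G(\Psi,q)$.

For each $Q$, the image under $S$ of the light part of $z_Q$ has at most $m\cdot c_1sq/(2m)$ nonzero entries. The light columns therefore contribute a combination of at most $n\,c_1sq/2=c_1sN/2$ vectors $g'_{\lambda,Q}$.

So (7) applies to $f$ and yields $\langle f,a\rangle\le3\delta n$. The left side of (9) is then at most $6\delta n<n/8$. This contradiction proves (10).

Define
$$\omega_q(k)=\min(k,sq)\,\mathbf 1_{k>c_1sq/(2m)},\qquad c_2=\min(\delta^2,c_1/2).$$
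Either alternative in (10) gives
$$\sum_\mu\omega_q(k_\mu)\ge c_2sN\qquad(q\in\Gamma).\tag{11}$$
In particular, $\operatorname{nnz}(S)\ge c_2sN$.

Fix $k\ge1$ and sum $\omega_q(k)$ over $q\in\Gamma$. The scales with $sq<k$ contribute at most $2k$. The other nonzero terms equal $k$ and have $k\le sq<2mk/c_1$, so there are at most $1+\log(2m/c_1)$ of them. Summing (11) over $q$, we obtain
$$\big(3+\log(2m/c_1)\big)\operatorname{nnz}(S)\ge c_2sN\,|\Gamma|\ge c_2sN\,\frac{\log R}{4d}.$$
Since $s\asymp\epsilon^{-2}$ and $R\ge N\epsilon^2$, these two bounds on $\operatorname{nnz}(S)$ give (2).

### B.5 The case $N\epsilon^2<R_0$

Here the right side of (2) is $\lesssim N^2$. If $N\ge64^2R_0$, apply the case already proved with $\epsilon'=(R_0/N)^{1/2}\in(\epsilon,1/64]$. Condition (1) and the condition on $\kappa$ both pass from $\epsilon$ to $\epsilon'$, and we get $\operatorname{nnz}(S)\gtrsim N^2$.

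Otherwise $N$ is bounded by an absolute constant. It is then enough to take $H=I$, for which (1) forces $S\ne0$. ∎

## Appendix C. Proof of Theorems 3 and 4

We use [2, Theorem 3.1] in the following form, obtained by normalizing $G$ on its range and rescaling the weights.

> *Let $v_i\in\mathbb R^r$ be finitely many vectors, $G=\sum_iv_iv_i^*$, and $0<\tau<1$. There are weights $c_i\ge0$, at most $\lceil r/\tau^2\rceil$ of them nonzero, such that $\|\sum_ic_iv_iv_i^*-G\|\le2\tau\|G\|$.*

The next lemma is a routine consequence. A related reduction appears in [18].

**Lemma 10.** *Let $B$ have at most $n$ rows and at most $n$ columns, with $\big\||B|\big\|\le\rho$. For every $\epsilon>0$ there is $\widetilde B$ such that $\|B-\widetilde B\|\le\epsilon$ and $\operatorname{nnz}(\widetilde B)\le73n\rho^2/\epsilon^2$.*

*Proof.* If $\epsilon\ge\rho$, take $\widetilde B=0$. Otherwise choose a matrix $P$ with positive entries such that $P\ge|B|$ entrywise and $\|P\|\le2\rho$. By the Perron–Frobenius theorem, there are positive vectors $\xi,\zeta$ with $P\zeta=\|P\|\xi$ and $P^*\xi=\|P\|\zeta$.

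For each nonzero entry of $B$, set
$$v_{xy}=|B_{xy}|^{1/2}\Big(\sqrt{\zeta_y/\xi_x}\;e_x,\ \ \operatorname{sign}(B_{xy})\sqrt{\xi_x/\zeta_y}\;e_y\Big),$$
where $e_x,e_y$ are coordinate vectors. Then
$$G=\sum v_{xy}v_{xy}^*=\begin{pmatrix}D_1&B\\B^*&D_2\end{pmatrix},$$
where $D_1,D_2$ are diagonal with entries in $[0,\|P\|]$. Thus $\|G\|\le3\rho$.

Apply the theorem with $\tau=\epsilon/(6\rho)$, and let $\widetilde B$ be the upper right block of the reweighted sum. Each retained vector contributes one entry to that block, so $\operatorname{nnz}(\widetilde B)\le\lceil72n\rho^2/\epsilon^2\rceil$. ∎

*Proof of Theorem 3.* Let $T=1+\lfloor\log_+(N\epsilon^2)/\log b\rfloor$. The levels $t\ge T$ contain at most $2Nb^{-T}\le2\epsilon^{-2}$ vectors. Keep the corresponding rows and columns of $\Theta$ exactly. This uses at most $4N\epsilon^{-2}$ entries.

Split the rest of $\Theta$ into two blocks for each $t<T$:

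- rows of levels $t,\dots,T-1$ and columns of level $t$;
- rows of level $t$ and columns of levels $t+1,\dots,T-1$.

Each such block $B$ has at most $2N2^{-t}$ rows and columns. A concatenation of at most $T$ matrices $|\Psi_r|$ has norm at most $C_0\sqrt T$. Since $|\Theta|\le|\Psi|^*|H||\Psi|$ entrywise, it follows that $\big\||B|\big\|\le C_0^2\sqrt T$.

Apply Lemma 10 to both blocks with accuracy $\epsilon_t=2^{-t/4}\epsilon/13$. The total error is at most $2\sum_t\epsilon_t\le\epsilon$. The number of entries is
$$\lesssim\sum_{t\ge0}N2^{-t}\,C_0^4T\,2^{t/2}\epsilon^{-2}\lesssim C_0^4NT\epsilon^{-2}.\qquad∎$$

*Proof of Theorem 4.* The lower bound is Theorem 2. For the upper bound, let $b$ be the largest power of $2^d$ with $2^{d+2}b\le m$. Then $b\ge2^d$ and $\log b\gtrsim\log2m$.

Consider the nested partitions of $\Omega$ into dyadic cubes of $1,b,b^2,\dots$ pixels, ending with $\{\Omega\}$. The last step may have fewer than $b$ children. Take a cube whose children $Q_1,\dots,Q_k$ have $b^t$ pixels each. Let $U=I-2vv^*$ be the reflection of $\mathbb R^k$ that exchanges $e_k$ and $k^{-1/2}(1,\dots,1)$. Place the vectors
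$$\sum_{i=1}^kU_{ij}\,u_{Q_i},\qquad1\le j<k,$$
in level $t$. For the cube $\Omega$, also include $j=k$, which gives the constant vector.

The $k-1$ vectors attached to a cube are orthonormal. They span the functions on that cube that have zero sum and are constant on its children. This is also the span of the Haar wavelets of the generations between the cube and its children. We therefore obtain an orthonormal basis $\Psi$ in which every Haar vector has at most $b$ terms. By Lemma 1, $m(\Psi)\le2^{d+2}b\le m$.

Level $t$ has at most $Nb^{-t}$ vectors. The entrywise bound $|U|\le I+2|v||v|^*$ gives $\big\||U|\big\|\le3$. The cubes of a level are disjoint, so $\big\||\Psi_t|\big\|\le3$. The basis is thus $(b,3)$-multilevel, and Theorem 3 concludes the proof. ∎

## Appendix D. Proof of Theorem 6

*Proof of i).* Let $g=|H|^*|\Psi|\mathbf 1$, where $\mathbf 1$ is the all-ones vector. By Lemma 1,
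$$\|g\|\lesssim\sum_t|\Lambda_t|^{1/2}\lesssim\sqrt N.$$
Since $\|\theta_\mu\|_1\le\langle g,|\psi_\mu|\rangle$, every level satisfies
$$\sum_{\mu\in\Lambda_t}\|\theta_\mu\|_1^2\le\big\||\Psi_t|^*g\big\|^2\lesssim N.$$

We use the classical best-term estimate (see [7]). In a nonzero column $\theta_\mu$, keep the entries of modulus larger than $\epsilon^2/\|\theta_\mu\|_1$. There are at most $\|\theta_\mu\|_1^2/\epsilon^2$ of them, and the remainder has norm at most $\epsilon$.

Do this at the levels $t<T$, with $T$ as in Appendix C and $b=2^d$, and keep the other columns entirely. The total is $\lesssim NT\epsilon^{-2}$ entries.

While its error exceeds $\epsilon$, the greedy algorithm only adds entries to columns whose residual exceeds $\epsilon$, in decreasing order of modulus. In each column it therefore uses no more entries than this pattern. ∎

*Proof of ii).* Here $d=2$. By (W2) and (W3), we have $\sum_{\lambda\in\Lambda_r}|\psi_\lambda(x)|\lesssim2^{-r}$, and $\|\psi_\mu\|_1\lesssim2^t$ for $\mu\in\Lambda_t$. As the column sums of $|H|$ are at most $1$,
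$$\sum_{\lambda\in\Lambda_r}|\theta_{\lambda\mu}|\lesssim2^{t-r}\qquad(\mu\in\Lambda_t).\tag{12}$$
Hence $\|\theta_\mu\|_1\lesssim2^t$, and this column retains $\lesssim\min(N,4^t\eta^{-2})$ entries. Multiplying by $|\Lambda_t|\le N4^{-t}$ and summing over $t$ gives the bound on $\operatorname{nnz}(S_\eta)$.

For the error, write $u=\int_0^\infty(\mathbf 1_{u>h}-\mathbf 1_{u<-h})\,dh$. By the coarea formula, $\|u\|_{BV}$ is the integral of the sum of the $BV$ norms of these two indicators. It is thus enough to treat $u=\mathbf 1_E$ with $E$ nonempty.

Set $p=\|\mathbf 1_E\|_{BV}$ and $z_t=\Psi_t^*\mathbf 1_E$. Then
$$\|z_t\|_\infty\lesssim2^t,\qquad\|z_t\|_1\lesssim p,\qquad\|z_t\|_1\lesssim p^22^{-t}.\tag{13}$$
The first bound follows from $\|\psi_\mu\|_1\lesssim2^t$. For the second, when $t<J$, the zero sum of $\psi_\mu$ and the $\ell^1$ Poincaré inequality bound each coefficient by a constant times the variation of $\mathbf 1_E$ in $I_\mu$, and these cubes have bounded overlap. When $t=J$, the coefficient is $|E|/\sqrt N\le p$. The third follows from $\|z_t\|_1\lesssim2^{-t}|E|$ and the isoperimetric inequality $|E|\lesssim p^2$.

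Let $\Delta_{rt}$ be the block of $\Theta-S_\eta$ with rows in $\Lambda_r$ and columns in $\Lambda_t$, and set $y_{rt}=\Delta_{rt}z_t$. Since $|\Delta_{rt}|\le|\Psi_r|^*|H||\Psi_t|$ entrywise, Lemma 1 and (13) give
$$\|y_{rt}\|\lesssim\|z_t\|\lesssim(p2^t)^{1/2}.\tag{14}$$

The threshold gives $\|y_{rt}\|_\infty\le\eta^22^{-t}\|z_t\|_1$, and (12) gives $\|y_{rt}\|_1\lesssim2^{t-r}\|z_t\|_1$. Using the first bound at the larger of $t,t'$ and the second at the smaller,
$$|\langle y_{rt},y_{rt'}\rangle|\lesssim\eta^22^{-r}2^{-|t-t'|}\|z_t\|_1\|z_{t'}\|_1.\tag{15}$$

Fix $r$. By (14), the levels with $2^t\le\eta^22^{-r}p$ contribute $\lesssim\eta2^{-r/2}p$ to $\|\sum_ty_{rt}\|$. For the sum $\sum'$ over the other levels, (15) and (13) give
$$\Big\|{\sum_t}'y_{rt}\Big\|^2\lesssim\eta^22^{-r}{\sum_t}'\min(p,p^22^{-t})^2\lesssim\eta^22^{-r}p^2\big(r+\log(2/\eta)\big).$$

Different values of $r$ correspond to disjoint coordinates. Summing the squares over $r$ yields $\|(\Theta-S_\eta)\Psi^*\mathbf 1_E\|^2\lesssim\eta^2p^2\log(2/\eta)$. ∎

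## Appendix E. Proof of Proposition 7

For independent uniform signs $\xi_x$, recall that $\mathbb E(\sum_xc_x\xi_x)^4\le3(\sum_xc_x^2)^2$.

*Proof of i).* By this inequality there is a sign vector $\xi$ such that the unit vector $v=\Psi^*\xi/\sqrt N$ has $\|v\|_4^4\le3/N$. Let $H=(\mathbf 1\mathbf 1^*+\xi\xi^*)/(2N)$. Its entries lie in $\{0,1/N\}$, so $H\in\mathcal B$ and its Frobenius norm is at most $1$. Moreover $\langle\Theta v,v\rangle\ge1/2$.

Suppose that $S$ is the restriction of $\Theta$ to a set $P$ of entries and that $\|\Theta-S\|\le1/4$. Two applications of Cauchy–Schwarz give
$$\frac14\le\langle Sv,v\rangle\le\Big(\sum_{(\lambda,\mu)\in P}v_\lambda^2v_\mu^2\Big)^{1/2}\le\Big(\frac{3|P|^{1/2}}N\Big)^{1/2}.$$
Hence $|P|\ge N^2/48^2$. ∎

*Proof of ii).* Let $Q_1,\dots,Q_n$ be the dyadic cubes of side $2$, and choose one Haar wavelet $\psi_i$ supported on each. Then $h_i=(u_{Q_i}+\psi_i)/\sqrt2$ is the normalized indicator of half of $Q_i$.

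Let $r=\lceil\sqrt n\rceil-1$ and, with indices modulo $n$, set
$$H=\frac1r\sum_{i=1}^n\sum_{l=1}^rh_ih_{i+l}^*\in\mathcal B.$$
The $rn\ge n^{3/2}/2$ entries $\langle H\psi_{i+l},\psi_i\rangle$ equal $1/(2r)$. The $n$ entries $\langle Hu_\Omega,\psi_i\rangle$ equal $1/(2\sqrt n)$, which is strictly smaller. Plain thresholding with $K\le rn$ discards all of the latter. They lie in the column of $u_\Omega$ and have Euclidean norm $1/2$. ∎

*Proof of iii).* Let $\xi$ be a random sign vector, and let $y_\mu$ be column $\mu$ of $\Psi^*\operatorname{diag}(\xi)\Psi$. It is a unit vector, and
$$\mathbb E\|y_\mu\|_4^4\le3\sum_\lambda\Big(\sum_x\psi_\lambda(x)^2\psi_\mu(x)^2\Big)^2\le3\|\psi_\mu\|_\infty^2.$$

If a $k$-sparse vector is within $1/2$ of $y_\mu$, its support carries at least $3/4$ of the energy of $y_\mu$. Cauchy–Schwarz then gives $k\ge\frac9{16}\|y_\mu\|_4^{-4}$. By Jensen's inequality, there is a choice of $\xi$ for which every approximation of $\operatorname{diag}(\xi)$ with $X\to2$ error at most $1/2$ has at least
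$$\frac3{16}\sum_\mu\|\psi_\mu\|_\infty^{-2}\gtrsim\sum_{t<J}|\Lambda_t|2^{dt}\gtrsim N\log N$$
entries.

Finally, $\operatorname{diag}(\xi)$ is the difference of two diagonal matrices with entries in $\{0,1\}$. One of them needs at least half this number of entries to reach error $1/4$. ∎
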